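# The Bias Floor of Safe Gradient Flow Learning: Linear with One Constraint, Square Root with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust safe gradient flow-based reinforcement learning (RSGF-RL) was recently shown to reach approximate KKT points from biased estimates. For one constraint and estimation error $\delta$, the known bound on the residual is of order $\sqrt\delta$. In this paper, we determine how far this bound can be improved for problems with Lipschitz gradients, bounded iterates and a feasibility margin. With one constraint, we improve it to the optimal order $\delta$. With two or more, the worst-case floor is of order exactly $\sqrt{\alpha\delta}$, where $\alpha\in[\delta,1]$ is the gain at which the algorithm restores safety. The lower bound is not specific to RSGF-RL. It applies to every method whose search directions achieve a fraction $\lambda$ of the best predicted decrease of the exact penalty function. We construct a four-dimensional problem on which all iterates of every such method have Lagrangian gradient of norm $\Omega(\sqrt{\lambda\delta})$, for every choice of multipliers. In this problem all gradients are exact, one constraint is a known bound on a parameter, and the value of the other is overestimated by at most $\delta$.

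## 1. Introduction

Safe reinforcement learning (RL) optimizes a policy subject to constraints that are only accessible through rollouts. Practical estimators rely on learned critics and truncated returns, so their errors do not vanish as more rollouts are collected. The accuracy at which learning stalls, which we call the *bias floor*, depends on how the update rule amplifies these errors.

For unconstrained gradient methods, the average gradient norm has a floor that is linear in the bias (Ajalloeian and Stich, 2020). Hölder bounds that cover all limit points hold under further regularity (Tadić and Doucet, 2017; Bolte et al., 2024). With constraints, Oztoprak et al. (2023) analyze noisy sequential quadratic programming for equalities with independent gradients, and Liu et al. (2026) show that sampled constraint values can shift the equilibria of primal-dual dynamics.

We build on RSGF-RL (Mestres et al., 2025), a relative of the moving balls method (Auslender et al., 2010). Mestres et al. (2026, Proposition 3) analyze it with one constraint and biased estimators. They bound the *squared* residual by a multiple of the estimation error. Their analysis raises three questions.

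1. **Sharpness.** Is the resulting square root a property of the algorithm or of its proof?
2. **Additional constraints.** They remark that their results carry over to several constraints, and they propose adding a deterministic constraint to keep the iterates bounded. Does a second constraint change the floor?
3. **Other update rules.** Their proof rests on the decrease of an exact penalty function. Can another rule with this property do better?

Our contributions are as follows.

1. First, under their hypotheses, with Lipschitz gradients on all of $\mathbb R^d$ and an objective bounded below, we show that the floor with one constraint is linear in the error (Proposition 1). This order is optimal.
2. Second, for any number of constraints with a feasibility margin, we bound the floor of RSGF-RL by $O(\sqrt{\alpha\delta})$ when $\delta\le\alpha\le1$ (Proposition 2).
3. Third, we prove a matching lower bound with two constraints (Proposition 3). This is our main result. It covers every method that satisfies a standard sufficient decrease condition, whatever its stepsizes, memory or knowledge of the true problem.

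It is classical that a perturbation of size $\delta$ can move the solution of a degenerate program by $\sqrt\delta$ (Bonnans and Shapiro, 2000). This does not imply our lower bound. After a constant shift of the constraint values, the new solution still makes the true Lagrangian gradient vanish for suitable multipliers. Our construction must instead keep the iterates away from all such points forever. We know of no earlier bound of this kind.

## 2. Background

### 2.1 Safe Reinforcement Learning

Let $V_0,\dots,V_m:\mathbb R^d\to\mathbb R$ be expected trajectory costs under a policy $\pi_\theta$. We consider

$$\min_\theta V_0(\theta)\qquad\text{s.t.}\quad V_j(\theta)\le0,\quad j\in1:m. \tag{1}$$

Sums over $j$ range over $1:m$, and $[v]_+=\max\{v,0\}$. Define the KKT residual and the stationarity residual by

$$r=\inf_{u\ge0}\Big\{\Big\|\nabla V_0+\sum_ju_j\nabla V_j\Big\|+\sum_j\big([V_j]_++u_j[-V_j]_+\big)\Big\},\qquad S=\min_{u\in\mathbb R^m}\Big\|\nabla V_0+\sum_ju_j\nabla V_j\Big\|.$$

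Clearly $S\le r$. We prove upper bounds for $r$ and lower bounds for $S$. For $\kappa\ge0$, the exact penalty function is $\Phi=V_0+\kappa\sum_j[V_j]_+$.

### 2.2 Robust Safe Gradient Flow

Given $\alpha,\beta>0$, let

$$\mathcal R(\theta)=\arg\min_\xi\ \nabla V_0^\top\xi+\tfrac12\|\xi\|^2\quad\text{s.t.}\quad\alpha V_j+\nabla V_j^\top\xi+\tfrac\beta2\|\xi\|^2\le0,\quad j\in1:m. \tag{2}$$

Let $\hat{\mathcal R}$ solve (2) with estimates $\widehat V_j,\widehat{\nabla V}_j$ in place of the true quantities. If that problem is infeasible, set $\hat{\mathcal R}=-\widehat{\nabla V}_1/\beta$. RSGF-RL is the iteration $\theta_{t+1}=\theta_t+h_t\hat{\mathcal R}(\theta_t)$, with deterministic stepsizes $h_t>0$. We write $H_K=\sum_{t<K}h_t$, and $\mathbb E_t$ for expectation given the history before the rollouts at $\theta_t$.

If $u$ is a multiplier vector of (2) and $a=1+\beta\sum_ju_j$, stationarity and complementary slackness give

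$$\nabla V_0+\sum_ju_j\nabla V_j=-a\mathcal R,\qquad \nabla V_0^\top\mathcal R+\tfrac12\|\mathcal R\|^2=-\tfrac a2\|\mathcal R\|^2+\alpha\sum_ju_jV_j. \tag{3}$$

The same identities hold for the estimated problem.

## 3. The Bias Floor of the Robust Safe Gradient Flow

We start with the setting of Mestres et al. (2026, Proposition 3). There $m=1$, the iterates stay in a compact convex set $\Theta$ on which (2) is strictly feasible, and each estimate averages $N$ independent bounded samples with bounded bias. Their Appendix F establishes the following facts about $E_t=\|\hat{\mathcal R}(\theta_t)-\mathcal R(\theta_t)\|$ and the multiplier.

- **(F1)** The multiplier of (2) is at most a constant $\bar u$ on $\Theta$.
- **(F2)** $\mathbb E_t[E_t^2]\le\varepsilon_N^2$, where $\varepsilon_N^2$ is an explicit linear combination of the squared biases and $1/N$.
- **(F3)** If the stepsizes are bounded and $\sum_th_t=\infty$, then $\limsup_KH_K^{-1}\sum_{t<K}h_tE_t^2\le\varepsilon_N^2$ almost surely.

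Their bound on the average of $\|\mathcal R\|^2$ contains a term proportional to $\varepsilon_N$. The next result removes it.

**Proposition 1** *(Linear floor with one constraint):* In this setting, suppose that $\nabla V_j$ is $L_j$-Lipschitz on $\mathbb R^d$ and that $V_0$ is bounded below. Let $\kappa\ge\bar u$, $L=L_0+\kappa L_1$ and $h_t\le\min\{1/\alpha,1/(2L)\}$. Define

$$A=\alpha(1+\beta\bar u)+L,\qquad \mu=(A^2+\alpha L+\alpha^2/2)/\alpha^2 .$$

Then, for every $K\ge1$,

$$\frac1{H_K}\sum_{t<K}h_t\,\mathbb E\|\mathcal R(\theta_t)\|^2\le\frac{4(\Phi(\theta_0)-\inf V_0)}{H_K}+4\mu\,\varepsilon_N^2 .$$

If $\sum_th_t=\infty$, then also $\liminf_t\|\mathcal R(\theta_t)\|\le2\sqrt\mu\,\varepsilon_N$ almost surely.

The proof is in Appendix A. It replaces $\Phi$ by its Moreau envelope, an idea that we take from Davis and Drusvyatskiy (2019).

By (3) and complementary slackness, $r$ is at most a constant times $\|\mathcal R\|$ on $\Theta$, so $r$ also has a linear floor. With unbiased estimators, accuracy $\epsilon$ is now guaranteed by $N=O(\epsilon^{-2})$ rollouts per update instead of $O(\epsilon^{-4})$.

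No method can improve the linear order of the average residual. Indeed, take $V_1\equiv-1$ and a unit vector $v$. The two objectives $V_0\pm\delta v^\top\theta$ admit the same gradient estimate $\nabla V_0$, and their residuals sum to at least $2\delta$ at every point.

We next turn to several constraints and keep track of the dependence on $\alpha$.

**Assumption 1.** There are $B\ge1$, $\rho>0$ and a compact convex set $\Theta$, containing all iterates almost surely, such that:

1. on $\Theta$, each $|V_j|$ and $\|\nabla V_j\|$ is at most $B$, and $\nabla V_j$ is $B$-Lipschitz, for $j\in0:m$;
2. for each $\theta\in\Theta$, some $\bar\xi$ satisfies $V_j+\nabla V_j^\top\bar\xi+\frac\beta2\|\bar\xi\|^2\le-\rho$ for all $j\in1:m$;
3. the largest error $e_t$ among the value and gradient estimates at $\theta_t$ satisfies $e_t\le B$ and $\mathbb E_t[e_t^2]\le\delta^2$.

For $m=1$, the second condition is the strict feasibility hypothesis above with $\alpha=1$. To compare RSGF-RL with other methods, we use the following notion.

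**Definition** *(Efficient steps):* Fix $\kappa,L\ge1$ and $\lambda\in(0,1]$. Given the estimates at $\theta$, let

$$M(\xi)=\widehat{\nabla V}_0^\top\xi+\kappa\sum_j\Big(\big[\widehat V_j+\widehat{\nabla V}_j^\top\xi\big]_+-\big[\widehat V_j\big]_+\Big)+\frac L2\|\xi\|^2 .$$

A direction $\xi$ is *$\lambda$-efficient* if $M(\xi)\le\lambda\min M$. A sequence is *$\lambda$-efficient* if $\theta_{t+1}=\theta_t+\tau_t\xi_t$ for all $t$, where $\tau_t\in[0,1]$ and $\xi_t$ is $\lambda$-efficient at $\theta_t$.

For exact estimates and large enough $L$, $M(\xi)$ is the usual upper bound on $\Phi(\theta+\xi)-\Phi(\theta)$. Thus $\lambda$ is the fraction of the certifiable progress that a direction retains. This is a version of the Cauchy decrease condition (Conn et al., 2000).

For example, replace $L\|\xi\|^2$ in $M$ by $\xi^\top G\xi$, where $LI\preceq G\preceq(L/\lambda)I$. The minimizer is then $\lambda$-efficient, as one sees by comparing it with $\lambda\arg\min M$. Hence penalty-based sequential quadratic programming steps with such metrics are covered.

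**Proposition 2** *(Upper bound with several constraints):* There are constants $\kappa,L,C\ge1$ and $c_0,e_*\in(0,1]$, depending only on $m,B,\rho,\beta$, with the following property. Suppose that Assumption 1 holds, $\delta\le\alpha\le1$ and $h_t\le\bar h:=1/(2L)$. Then:

(a) For every $K\ge1$,
$$\frac1{H_K}\sum_{t<K}h_t\,\mathbb E\,r(\theta_t)\le C\Big(\sqrt{\alpha\delta}+\frac1{\sqrt{H_K}}+\frac1{\alpha H_K}\Big).$$

(b) If $\alpha=1$, then $H_K^{-1}\sum_{t<K}h_t\,\mathbb E\|\mathcal R(\theta_t)\|^2\le C(\delta+1/H_K)$.

(c) At any point of $\Theta$ where the estimation errors are at most $e_*$, the direction $\bar h\hat{\mathcal R}$ is $c_0\alpha$-efficient.

The proof, in Appendix B, adapts the penalty argument of Mestres et al. (2026). Part (b) confirms that a bound of their form holds for several constraints. Part (a) shows that the choice $\alpha=\delta$ restores a linear floor, but the efficiency guaranteed by (c) then drops to order $\delta$. Our main result shows that this trade-off is unavoidable.

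**Proposition 3** *(Lower bound for all efficient methods):* Fix $\kappa,L\ge1$. There is $c>0$, depending only on $\kappa$ and $L$, such that for all $\lambda,\delta\in(0,1]$ there exist

- a problem (1) in $\mathbb R^4$ with $m=2$, where $\nabla V_0$ is $\frac12$-Lipschitz, $V_1$ is affine and $V_2(\theta)=-\theta^{(4)}$;
- a compact box $\Theta$ and a feasible point $\theta_0$;
- a function $\widehat V_1$ of $\theta$ alone, with $0\le\widehat V_1-V_1\le\delta$,

with the following property. If $V_1$ is estimated by $\widehat V_1$ and all other estimates are exact, then every $\lambda$-efficient sequence starting at $\theta_0$ satisfies

$$\theta_t\in\Theta,\qquad V_1(\theta_t)<0,\qquad S(\theta_t)\ge c\sqrt{\lambda\delta}\qquad\text{for all }t\ge0 .$$

The problem is described in Section 4.1 and analyzed in Appendix C. Both the problem and the bias are fixed before the method is chosen. Since the bound holds at every iterate, reporting the best iterate does not help.

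**Corollary 4** *(Exact order for RSGF-RL):* Fix $\beta>0$, and let $\bar h$ be as in Proposition 2 for $m=2$, $B=2$ and $\rho=1/(4\beta)$. There are $c,\delta_0>0$ such that the following holds whenever $0<\delta\le\delta_0$ and $\delta\le\alpha\le1$. Some problem, estimates and initial point satisfy Assumption 1 with these constants and give

$$r(\theta_t)\ge S(\theta_t)\ge c\sqrt{\alpha\delta}$$

for all $t$ and all stepsizes $h_t\le\bar h$. For $\alpha=1$, also $\|\mathcal R(\theta_t)\|^2\ge c\delta$ for all $t$.

The floors in Proposition 2(a) and (b) are therefore sharp. Adding constraints $V_j\equiv-1$ extends this to $m>2$, with margin $\min\{1,1/(4\beta)\}$ replaced by a suitable positive constant. Moreover, for every $\alpha\in[\delta,1]$, RSGF-RL has the smallest worst-case floor, up to constants, among all $c_0\alpha$-efficient methods.

## 4. Examples

### 4.1 The problem behind Proposition 3

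Let $\omega=10^{-5}$, and let $\eta$ be the reciprocal of a large integer depending only on $\kappa$ and $L$. Introduce scaled coordinates by

$$\theta=(\sigma x,\ \sigma z,\ \ell p,\ \sigma^2w),\qquad \sigma=\sqrt{\delta/5},\qquad \ell=\frac{\sigma}{\eta^2}\sqrt{\frac L\lambda}.$$

Let $W$ be the even $C^2$ function with $W(z)=(z^2-1)^2/4$ for $|z|\le2$ and $W''(z)=11$ for $|z|\ge2$. Let $\varphi:\mathbb R\to[-1,1]$ be smooth and odd, with $\varphi(z)=1$ for $z\ge0.1$. Define

$$U(x,z)=W(z)-xz+\tfrac12x^2+2,\qquad J(z,p)=\sqrt{1+(p-\varphi(z))^2},\qquad F=\omega U+\eta J,$$

$$V_0=\sigma^2(w-x+F),\qquad V_1=\sigma^2(2x-w-3),\qquad V_2=-\sigma^2w. \tag{4}$$

The estimate of $V_1$ is determined by a *target* $b\in[-1,1]$:

$$\widehat V_1=\sigma^2\big(2(x-b)-w\big)=V_1+\sigma^2(3-2b). \tag{5}$$

Its bias lies in $[\sigma^2,\delta]$.

The mechanism has three parts. First, the two constraint boundaries meet at an angle of order $\sqrt\delta$. A bias of order $\delta$ therefore moves their intersection by order $\sqrt\delta$, and efficient steps keep $x$ close to $b$.

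Second, moving $b$ tilts the double well $W$, and $z$ stays in one well until the tilt lets it slip into the other. This is the stick-slip mechanism of Prandtl (1928).

Third, the slow coordinate $p$ is attracted to $\varphi(z)=\pm1$, but the bias switches wells whenever $p$ gets close. The derivative in $p$ thus stays away from zero, except possibly while $z$ crosses between the wells. During the crossing, the derivative in $z$ stays away from zero instead.

For small $\delta$ we have $|V_j|\le1/4$ on $\Theta$, and (4) is then a one-step RL problem. Let the policy draw two independent bits, with bit $j\in\{0,1\}$ equal to one with probability $\frac12+V_j(\theta)$, smoothly saturated away from $\Theta$. Bit $0$ is the cost. The chance constraint requires that bit $1$ equal one with probability at most $\frac12$.

### 4.2 A convex quadratic program

For RSGF-RL itself, the same floor occurs with a convex problem and a smooth bias. Let $\alpha\le1$ and $\sum_th_t^2\le1$. For $\theta=(x,y)\in\mathbb R^3\times\mathbb R$ and $\sigma>0$, take

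$$V_0=y+\tfrac12x^\top Gx,\qquad V_{1,2}=\pm\sigma\mathbf 1^\top x-y,\qquad G=\operatorname{diag}(1,2,3).$$

Define $f,g\in\mathbb R^3$ by $f_k=k/(k^2+1)$ and $g_k=1/(k^2+1)$. Then $Gf=\mathbf 1-g$ and $Gg=f$, and the vectors $f,g,\mathbf 1$ are linearly independent.

At $\theta=(\sigma(s_1f+s_2g),0)$ with $s_1^2+s_2^2\le1$, report exact gradients and the values

$$\widehat V_j=-\frac1\alpha\Big(\nabla V_j^\top\xi+\frac\beta2\|\xi\|^2\Big),\qquad\text{where}\quad \xi=\frac{\sigma}{1+\beta}(s_1g-s_2f,\,0).$$

The bias is a polynomial of size $O(\sigma^2/\alpha)$ on this disc, and we extend it smoothly. It is at most $\delta$ if $\sigma$ is a small multiple of $\sqrt{\alpha\delta}$.

The vector $\xi$ satisfies the KKT conditions of the estimated problem with $u_{1,2}=(1\mp s_1)/2$, so $\hat{\mathcal R}=\xi$. Each update therefore multiplies $s_1+\mathrm is_2$ by $1+\mathrm ih_t/(1+\beta)$. If the initial modulus is $1/2$, it stays in $[1/2,\sqrt e/2]$, so the iterates remain in the disc.

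For any multipliers, the $x$-component of the Lagrangian gradient is $\sigma(s_2f-s_1g)$ plus a multiple of $\mathbf 1$. Linear independence gives $S(\theta_t)=\Omega(\sqrt{\alpha\delta})$ for all $t$.

### 4.3 Discussion on the scope of the lower bound

The problem (4) depends on $\delta$. For fixed $\lambda$, Appendix D combines its copies into one problem with Lipschitz gradients on which the bound holds for all small $\delta$. There, only the bias and the initial point depend on $\delta$.

Proposition 3 is not an information-theoretic bound. It does not cover methods that violate the decrease condition, as primal-dual and momentum methods generally do. Its estimates are biased but free of noise. We do not determine whether unbiased sampling noise alone can produce a floor of order $N^{-1/4}$ for $S$. The constant $c$ is very small, and we have not tried to optimize it.

## 5. Conclusions

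Under the stated smoothness, boundedness and feasibility assumptions, the square root in the existing guarantee for RSGF-RL can be removed with one constraint. It becomes necessary with a second constraint, even an exactly known bound on one parameter. Lowering $\alpha$ then reduces the floor to order $\sqrt{\alpha\delta}$, and no equally efficient method does better. The corresponding trade-off for primal-dual methods remains open.

## Appendix A. Proof of Proposition 1

Let $\Psi(\theta)=\min_y\{\Phi(y)+\alpha\mu\|y-\theta\|^2\}$. The minimum is attained, and $\inf V_0\le\Psi\le\Phi$. We show that for $\theta\in\Theta$, $R=\mathcal R(\theta)$, any $e\in\mathbb R^d$ and any admissible stepsize $h$,

$$\Psi(\theta+hR+he)\le\Psi(\theta)-\tfrac h4\|R\|^2+h\mu\|e\|^2. \tag{6}$$

Summing (6) along the iterates and applying (F2) and (F3) proves both claims.

Let $y$ attain $\Psi(\theta)$, and put $s=y-\theta$ and $\bar\theta=\theta+R/\alpha$. The convex function

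$$\Phi_y(z)=V_0(y)+\nabla V_0(y)^\top(z-y)+\kappa\big[V_1(y)+\nabla V_1(y)^\top(z-y)\big]_+$$

satisfies $\Phi_y(y)=\Phi(y)$ and $\Phi(z)\le\Phi_y(z)+\frac L2\|z-y\|^2$.

*Step 1 (comparing $\bar\theta$ with $y$).* At $\bar\theta$, the linearizations of $V_j$ about $y$ and about $\theta$ differ by at most $L_j(\|s\|^2/2+\|s\|\|R\|/\alpha)$. The constraint in (2) gives $V_1(\theta)+\nabla V_1(\theta)^\top R/\alpha\le0$. Hence

$$\Phi_y(\bar\theta)\le V_0(\theta)+\nabla V_0(\theta)^\top R/\alpha+L\big(\|s\|^2/2+\|s\|\|R\|/\alpha\big).$$

By (F1), the multiplier satisfies $0\le u\le\kappa$. The first identity in (3) then gives

$$\Phi(y)\ge V_0(y)+uV_1(y)\ge V_0(\theta)+uV_1(\theta)-aR^\top s-\tfrac L2\|s\|^2 .$$

The second identity gives $\nabla V_0(\theta)^\top R-\alpha uV_1(\theta)\le-\|R\|^2$. Combining these three bounds,

$$\alpha\big(\Phi_y(\bar\theta)-\Phi(y)\big)\le-\|R\|^2+A\|R\|\|s\|+\alpha L\|s\|^2. \tag{7}$$

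*Step 2 (moving the proximal point).* Let $z=(1-\alpha h)y+\alpha h\bar\theta=y+h(R-\alpha s)$. Since $Lh\le1/2$, we have $\frac L2\|z-y\|^2\le\frac h2(\|R\|^2+\alpha^2\|s\|^2)$. Convexity of $\Phi_y$ and (7) yield

$$\Phi(z)\le\Phi(y)+h\Big(-\tfrac12\|R\|^2+A\|R\|\|s\|+(\alpha L+\tfrac{\alpha^2}2)\|s\|^2\Big).$$

Moreover, $z-(\theta+hR+he)=(1-\alpha h)s-he$. By convexity, its squared norm is at most $(1-\alpha h)\|s\|^2+h\|e\|^2/\alpha$. Using $z$ in the definition of $\Psi$, and substituting the value of $\mu$, we obtain

$$\Psi(\theta+hR+he)\le\Psi(\theta)+h\Big(-\tfrac12\|R\|^2+A\|R\|\|s\|-A^2\|s\|^2+\mu\|e\|^2\Big).$$

Since $A\|R\|\|s\|\le\|R\|^2/4+A^2\|s\|^2$, inequality (6) follows. ∎

## Appendix B. Proof of Proposition 2

Here $C$ denotes constants that depend only on $m,B,\rho,\beta$. The quadratic constraints imply that $\|\bar\xi\|$, $\|\mathcal R\|$ and $\|\hat{\mathcal R}\|$ are at most $C$. Choose $e_*$ so that, when the error $e$ is at most $e_*$, the vector $\bar\xi$ has margin $\rho/2$ for the estimated data.

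Fix a point with $e\le e_*$. Write $g=\widehat{\nabla V}_0$, $v_j=\widehat V_j$ and $R=\hat{\mathcal R}$, and let $Q=g^\top R+\|R\|^2/2$.

*Step 1 (predicted decrease).* The point $\alpha\bar\xi$ satisfies the estimated constraints of (2) with slack $\alpha\rho/2$. Hence a multiplier vector $u$ exists, and $Q$ is the minimum of the associated Lagrangian. Evaluating that Lagrangian at $\alpha\bar\xi$ gives

$$Q\le\alpha C_1-\tfrac{\alpha\rho}2\sum_ju_j \tag{8}$$

for a constant $C_1>0$. Set $\kappa=1+2(C_1+1)/\rho$ and $L=B(1+m\kappa)$. By (3),

$$D:=\alpha\kappa\sum_j[v_j]_+-Q=\tfrac a2\|R\|^2+\alpha\Gamma,\qquad\text{where}\quad\Gamma=\sum_j\big(\kappa[v_j]_+-u_jv_j\big).$$

If $D\le\alpha$, then (8) gives $\sum_ju_j\le\kappa-1$. In that case $a\le C$ and $\Gamma\ge\sum_j([v_j]_++u_j[-v_j]_+)\ge0$. Using $u$ in the definition of $r$, we get $r\le a\|R\|+\Gamma+Ce$.

If $D>\alpha$, we simply use $r\le C$. In both cases,

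$$D\ge0,\qquad r\le C\big(\sqrt D+D/\alpha+e\big). \tag{9}$$

*Step 2 (actual decrease).* The estimated constraints and Taylor's inequality give

$$[V_j(\theta+hR)]_+\le(1-\alpha h)[V_j(\theta)]_++\alpha he+he\|R\|+\tfrac B2h^2\|R\|^2 .$$

Similarly, $V_0(\theta+hR)\le V_0(\theta)+hg^\top R+he\|R\|+\frac B2h^2\|R\|^2$. Using $Lh\le1/2$ and $Ce\|R\|\le\|R\|^2/4+C^2e^2$, we obtain

$$\Phi(\theta+hR)\le\Phi(\theta)-hD+Ch(\alpha e+e^2). \tag{10}$$

When $e>e_*$, define $D=0$. Then (9) and (10) remain true with a larger $C$, because $r$ and $\|\hat{\mathcal R}\|$ are bounded and $\Phi$ is Lipschitz on $\Theta$.

Summing (10) and using $\delta\le\alpha$ gives

$$\frac1{H_K}\sum_{t<K}h_t\,\mathbb E D_t\le C\Big(\frac1{H_K}+\alpha\delta\Big). \tag{11}$$

Part (a) follows from (9), (11) and Jensen's inequality.

*Step 3 (part (b)).* Let $\alpha=1$, and let $Q^\circ,D^\circ$ be the quantities above for exact data. Step 1 gives $\|\mathcal R\|^2\le2D^\circ$ if $D^\circ\le1$. Since $\mathcal R$ is bounded, $\|\mathcal R\|^2\le CD^\circ$ in every case.

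If $e\le e_*$, then (8) bounds $u$ by $C$. Evaluating the estimated Lagrangian at $\mathcal R$ gives $Q\le Q^\circ+Ce$, and so $D^\circ\le D+Ce$. Thus $\|\mathcal R\|^2\le C(D+e)$. This also holds when $e>e_*$, and (11) proves (b).

*Step 4 (part (c)).* The estimated constraints imply $[v_j+\bar h\widehat{\nabla V}_j^\top R]_+\le(1-\alpha\bar h)[v_j]_+$. Therefore $M(\bar hR)\le-\bar hD$.

If $D\le\alpha$, then $\kappa[v]_+\ge u_jv$ for every real $v$, and (3) gives

$$M(\xi)\ge-aR^\top\xi-\Gamma+\tfrac L2\|\xi\|^2\ge-\frac{a^2\|R\|^2}{2L}-\Gamma\ge-\frac{CD}\alpha .$$

If $D>\alpha$, then $\min M\ge-C\ge-CD/\alpha$. In both cases, $M(\bar hR)\le(\alpha\bar h/C)\min M$. ∎

## Appendix C. Proof of Proposition 3

We use the problem (4) and the estimates (5). Here $C$ denotes constants that depend only on $\kappa,L$ and the fixed number $\omega$. They do not depend on $\eta$, which we take small enough for each inequality below.

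We have $W(z)\ge z^2-2$. For $|z|\le2$ the difference is $(z^2-3)^2/4$, and for $z\ge2$ we have $W'(z)\ge2z$. Hence

$$U(x,z)\ge\tfrac12z^2+\tfrac12(z-x)^2 .$$

The first and second derivatives of $J$ are bounded, and $\ell\ge\sigma$. Therefore $\|\nabla^2V_0\|\le12\omega+C\eta\le1/2$.

The constraints do not depend on $z$ or $p$, so

$$S(\theta)\ge\max\Big\{\sigma|\partial_zF|,\ \frac{\sigma^2}\ell|\partial_pF|\Big\}. \tag{12}$$

We first let the target depend on the history, and remove this dependence in Step 6.

*Step 1 (an energy for each target).* Define

$$P(q,w)=w-q+\kappa[2q-w]_++\kappa[-w]_+,\qquad P_b=P(x-b,w),\qquad\mathcal E_b=F+P_b .$$

The function $P$ is the maximum of $w-q+u_1(2q-w)-u_2w$ over $u\in[0,\kappa]^2$. The choices $u=(1,0)$, $(0,1)$, $(\frac12,0)$ and $(\frac12,1)$ give

$$P(q,w)\ge\max\{|q|,|w|/2\}.$$

In particular, $\mathcal E_b\ge0$. For fixed $b$, the function $\sigma^2\mathcal E_b$ equals $V_0+\kappa[\widehat V_1]_++\kappa[V_2]_+$ plus a constant.

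Let $\theta^+=\theta+\tau\xi$ be a $\lambda$-efficient step under target $b$, and put $\chi=-\sigma^{-2}\min M\ge0$. The function $M(\xi)-\frac L2\|\xi\|^2$ is convex and vanishes at zero. Since the constraints are affine and $\nabla V_0$ is $\frac12$-Lipschitz,

$$\sigma^2\big(\mathcal E_b(\theta^+)-\mathcal E_b(\theta)\big)\le\tau\big(M(\xi)-\tfrac L2\|\xi\|^2\big)+\tfrac14\tau^2\|\xi\|^2 .$$

Using $L\ge1$ and $\tau\le1$, we conclude that

$$\mathcal E_b(\theta^+)\le\mathcal E_b(\theta)-\tau\Big(\lambda\chi+\frac{\|\xi\|^2}{4\sigma^2}\Big). \tag{13}$$

Call $\theta$ *low* for $b$ if $\mathcal E_b(\theta)\le10\omega$. This property persists while the target stays fixed. At a low point,

$$|x-b|\le P_b\le10^{-4},\qquad |w|\le2\cdot10^{-4},\qquad |z|,\,|z-x|\le4.5,\qquad |p|\le1+10\omega/\eta. \tag{14}$$

By (13), a step from a low point has length at most $\sqrt{40\omega}\,\sigma=0.02\sigma$. It therefore changes each of $z$ and $p$ by at most $0.02$.

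Finally, (14) gives $|U(x,z)-U(b,z)|\le5|x-b|$. Hence, at low points,

$$\omega U(b,z)\le\mathcal E_b(\theta). \tag{15}$$

*Step 2 (the distance traveled before settling).* Call a low point *settled* for $b$ if $P_b\le\eta$ and $|\partial_zF|\le\eta$.

At a low point, $|\partial_xF|=\omega|x-z|\le1/2$. Test the model with $\xi=-L^{-1}(\sigma(x-b),0,0,\sigma^2w)$. Since $P$ is positively homogeneous,

$$\frac{M(\xi)}{\sigma^2}\le\frac1L\Big(-P_b+\tfrac12P_b+\tfrac52P_b^2\Big)\le-\frac{P_b}{4L}.$$

Testing with $\xi=-L^{-1}(0,\sigma\partial_zF,0,0)$ gives $\chi\ge(\partial_zF)^2/(2L)$. Thus $\chi\ge\eta^2/(4L)$ at every low point that is not settled.

Consider consecutive steps taken from low, unsettled points under one target. Summing (13) gives

$$\sum_t\tau_t\le\frac{40L\omega}{\lambda\eta^2},\qquad\sum_t\tau_t\|\xi_t\|^2\le40\omega\sigma^2 .$$

By the Cauchy–Schwarz inequality, their total length satisfies

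$$\sum_t\tau_t\|\xi_t\|\le\frac{40\omega\sigma}\eta\sqrt{\frac L\lambda}=40\omega\eta\,\ell. \tag{16}$$

This bound holds even if the iterates never settle.

*Step 3 (changing the target).* Suppose that $\theta$ is settled for $b_0$ and that $|p|\le1$. Let $b\in[-1,1]$ satisfy $|b-b_0|\le\eta$. Since $\partial_zF=\omega(W'(z)-x)+\eta\,\partial_zJ$, we have

$$P_b\le C\eta,\qquad|W'(z)-b|\le C\eta,\qquad\mathcal E_b(\theta)\le\omega U(b,z)+C\eta. \tag{17}$$

As $W'(1.5)=1.875$, the second inequality implies $|z|\le1.5$. Hence $U(b,z)\le5$, and $\theta$ is low for the new target $b$.

*Step 4 (the iterates cannot leave a well early).* In the situation of Step 3, suppose also that $b\le1/4$ and that the current value $z_0$ of $z$ is at most $-0.7$. We claim that $z\le-0.7$ for as long as the target remains $b$.

On $(-\infty,-0.7]$ we have $W''\ge0.47$. Since $W'(-0.8)=0.288>1/4$, (17) implies $z_0\in[-1.5,-0.8]$. For $z\in[-0.75,-0.7]$, strong convexity and (17) therefore give

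$$U(b,z)-U(b,z_0)\ge0.235\cdot(0.05)^2-C\eta .$$

On the other hand, (13), (15) and (17) show that every subsequent iterate under this target satisfies $U(b,z)\le U(b,z_0)+C\eta$. For small $\eta$, no such iterate has $z\in[-0.75,-0.7]$. A step changes $z$ by at most $0.02$, so the iterates cannot cross this interval. This proves the claim.

*Step 5 (the schedule of targets).* Let $\theta_0$ have $x=-1$, $p=w=0$, and $z\approx-1.32$ equal to the real root of $z^3-z=-1$. This point is feasible and satisfies

$$\theta\text{ is settled for }-1,\qquad z\le-0.7,\qquad-\tfrac12<p\le1. \tag{18}$$

From any point satisfying (18), choose the targets in two stages.

- **Wait.** Use $b=-1$ until the first iterate with $p\le-1/2$.
- **Sweep.** Use $b=-1,-1+\eta,\dots,1$ in turn. Keep each target until the current iterate is settled for it.

During the wait, Step 4 gives $z\le-0.7$, so $p-\varphi(z)=p+1>1/2$. If the wait ends, it ends with $p\in[-0.52,-0.5]$ and $z\le-0.7$.

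The sweep has at most $3/\eta$ targets. By induction over them, using (16) and Step 3, every iterate is low for its target and $p$ changes by at most $120\omega<0.01$ in total. Thus $p\in[-0.53,-0.49]$ throughout the sweep. By Step 4, $z\le-0.7$ as long as $b\le1/4$.

Every iterate of the two stages therefore falls into one of two cases.

*Case $|z|\ge0.1$.* Then $|p-\varphi(z)|\ge0.47$, and so $|\partial_pF|\ge\eta/3$.

*Case $|z|<0.1$.* Then $b>1/4$, so $x>0.24$ by (14), while $|W'(z)|\le0.1$. Hence $|\partial_zF|\ge0.14\omega-C\eta\ge\omega/10$.

In both cases, (12) and the definition of $\ell$ give

$$S(\theta)\ge\min\Big\{\frac\omega{10},\frac{\eta^3}{3\sqrt L}\Big\}\sqrt\lambda\,\sigma=:c\sqrt{\lambda\delta}. \tag{19}$$

If either stage lasts forever, (19) holds for all later iterates. Otherwise, the sweep ends at a point that is settled for $b=1$. There $W'(z)\ge1-C\eta$, which forces $z>1$ because $W'<0.39$ on $(-\infty,1]$. Also $-1\le p<1/2$.

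These are the conditions (18) with the signs of $z$, $p$ and the target reversed. The function $F$ is even in $(x,z,p)$, and the bounds on $P$ used above do not depend on the sign of $q$. We may thus repeat Steps 4 and 5 with reversed signs: wait at $b=1$ until $p\ge1/2$, and then sweep down to $b=-1$. If this ends, (18) holds again.

By induction, every iterate is low and satisfies (19). By (14), it lies in the box $\Theta$ given by $|x|\le2$, $|z|\le5$, $|p|\le1+10\omega/\eta$ and $|w|\le1$. It also satisfies $V_1\le\widehat V_1-\sigma^2\le\sigma^2(4P_b-1)<0$.

*Step 6 (a bias that depends only on $\theta$).* Let $\mathcal G$ be the set of endpoints of all finite $\lambda$-efficient sequences that start at $\theta_0$ and receive targets according to Step 5. Every point of $\mathcal G$ satisfies the three conclusions of the proposition.

For $\theta\in\mathcal G$, let $b(\theta)$ be the smallest target that the schedule prescribes next, among all such sequences ending at $\theta$. Put $b(\theta)=-1$ elsewhere. This function takes finitely many values. It is Borel, because the sequences of a given length and a given next target form a $\sigma$-compact set. Define $\widehat V_1$ by (5) with $b=b(\theta)$.

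Let $\theta\in\mathcal G$, and let $\theta^+$ result from a $\lambda$-efficient step under this estimate. Whether a step is efficient depends only on the current estimates. We can therefore append $\theta^+$ to a sequence that realizes $b(\theta)$, which shows that $\theta^+\in\mathcal G$. Since $\theta_0\in\mathcal G$, every $\lambda$-efficient sequence from $\theta_0$ stays in $\mathcal G$. ∎

## Appendix D. Proof of Corollary 4 and a single hard problem

Take $\kappa,L,c_0,e_*$ from Proposition 2, and apply Proposition 3 with $\lambda=c_0\alpha$. On $\Theta$ we have $|V_j|\le C\sigma^2$ and $\|\nabla V_j\|\le1+C\sigma$, where $C$ depends only on $\beta$. For small $\delta$, the first condition of Assumption 1 thus holds with $B=2$. The second holds with $\bar\xi=(0,0,0,1/\beta)$ and $\rho=1/(4\beta)$. The errors are at most $\delta$, which we take below $e_*$.

If $\theta_t\in\mathcal G\subset\Theta$, Proposition 2(c) shows that the next RSGF-RL step is $\lambda$-efficient, with $\xi_t=\bar h\hat{\mathcal R}(\theta_t)$ and $\tau_t=h_t/\bar h$. By induction all iterates lie in $\mathcal G$, which gives the bound on $S$. For $\alpha=1$, (8) applied to exact data bounds the multipliers of (2). Then (3) gives $S\le C\|\mathcal R\|$, which proves the last claim. ∎

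For $m>2$, the added constraints $V_j\equiv-1$ change neither $M$ nor $S$, so Proposition 3 applies unchanged. Taking $\bar\xi$ to be a sufficiently small positive multiple of $(0,0,0,1)$ gives a margin that depends only on $\beta$. The argument above then applies with the corresponding constants of Proposition 2.

Finally, fix $\kappa,L,\lambda$, and let $\vartheta$ denote the first three coordinates of $\theta$. Then (4) reads

$$V_0=\theta^{(4)}+\sigma^2G_0(\vartheta/\sigma),\qquad V_1=-\theta^{(4)}+\sigma^2G_1(\vartheta/\sigma),$$

where $G_0$ and $G_1$ are $C^2$ and do not depend on $\sigma$. Along the iterates, $\vartheta/\sigma$ stays in a fixed box. Multiply $G_0$ and $G_1$ by a smooth, compactly supported cutoff that equals one near this box.

For $\sigma=2^{-k}$ with $k$ large, translate the resulting terms $\sigma^2G_j(\vartheta/\sigma)$ so that different values of $k$ have disjoint supports in one bounded set. This is possible because the diameters are summable. Adding these terms to $\pm\theta^{(4)}$ gives a single problem. Its gradients are Lipschitz, since the terms have disjoint supports and a common bound on their Hessians.

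Given a small $\delta$, choose $k$ with $\delta/4<5\cdot4^{-k}\le\delta$, and use the bias and initial point of the $k$-th copy. Every $\lambda$-efficient sequence stays where the problem coincides with a translate of (4). Hence it satisfies $S(\theta_t)\ge\frac c2\sqrt{\lambda\delta}$ for all $t$. ∎
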